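\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\eps}{\varepsilon}
\newcommand{\bn}{\mathbf n}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title{Sharp gradient error estimates for constrained controls in a Nitsche-eXtended finite element method for elliptic interface problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the linear Nitsche-eXtended finite element method, with variational discretization, for box-constrained distributed control of an elliptic interface equation. The domain is a convex polygon or polyhedron, the interface is smooth and interior, the unfitted meshes are quasi-uniform, and the control bounds are piecewise $H^2$. For this method, Wang, Yang and Xie estimated the gradient of the control error only in the absence of constraints. We treat the constrained case with no assumption on the active set. If the flux jump is in $H^{1/2}$ and the co-state is piecewise $W^{2,q}$, $2\le q<\infty$, then the piecewise gradient of the control converges in $L^r$, $1\le r\le2$, with order $\min\{1,(2-1/q)/r\}$. This exponent is sharp. For $q=2$ it equals $3/4$ in $H^1$ and $1$ in $W^{1,3/2}$. For $q=\infty$ the $H^1$ error is $O(h|\log h|^{1/2})$. When the flux jump is only in $L^2$, we improve the $L^2$ error bound from $O(h)$ to $O(h^2|\log h|)$ for the control and co-state, and to $O(h^{3/2})$ for the state.
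\end{abstract}

\section{Introduction}

Steering a diffusion process in a body made of two materials leads to an optimization problem whose state equation has a discontinuous coefficient. The model problem is
\begin{equation}\label{obj}
\min\ J(y,u):=\frac12\int_\Omega(y-y_d)^2\,dx+\frac\nu2\int_\Omega u^2\,dx
\end{equation}
subject to
\begin{equation}\label{state}
\left\{\begin{array}{ll}
-\nabla\cdot(\alpha\nabla y)=f+u&\text{in }\Omega_1\cup\Omega_2,\\
y=0&\text{on }\partial\Omega,\\
{[y]}=0,\quad[\alpha\partial_\bn y]=g&\text{on }\Gamma,
\end{array}\right.
\end{equation}
and
\begin{equation}\label{box}
u_0\le u\le u_1\quad\text{a.e. in }\Omega .
\end{equation}
The following assumptions hold throughout. The domain $\Omega\subset\mathbb R^d$, $d=2,3$, is a convex polygon or polyhedron. The subdomain $\Omega_1$ satisfies $\overline\Omega_1\subset\Omega$ and has a $C^\infty$ boundary $\Gamma$ with outer normal $\bn$, and $\Omega_2=\Omega\setminus\overline\Omega_1$. We write $v_m=v|_{\Omega_m}$ and $[v]=v_1-v_2$ on $\Gamma$. The coefficients $\alpha_m=\alpha|_{\Omega_m}$ and $\nu$ are positive constants, $f,y_d\in L^2(\Omega)$, and $g\in L^2(\Gamma)$. The symbols $u_0\le u_1$ always denote the bounds, which are $H^2$ on each subdomain.

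Since $\nabla y$ jumps across $\Gamma$, standard elements lose accuracy unless the mesh follows the interface, as in \cite{CZ}. The Nitsche-eXtended finite element method (Nitsche-XFEM) of Hansbo and Hansbo \cite{HH} removes this restriction by doubling the unknowns on cut elements and imposing the jump conditions weakly. Later unfitted methods are robust in the contrast \cite{BGSS}, of high order \cite{LR}, or suited to solutions of low regularity \cite{FY}.

For box-constrained problems, second order convergence of the control in $L^2$ is obtained by Hinze's variational discretization \cite{Hi} and by the post-processing of Meyer and R\"osch \cite{MR}. Orders up to four are reached in \cite{RW}. Interface problems were treated with immersed elements in \cite{ZILZ}, and with the Nitsche-XFEM for controls acting on $\Gamma$ in \cite{YWX}.

The work closest to this paper is that of Wang, Yang and Xie \cite{WYX}, who applied the Nitsche-XFEM and variational discretization to \eqref{obj}--\eqref{box}. Their main result \cite[Theorem 4.2]{WYX} concerns $y$ and a co-state $p$ that are piecewise $H^s$.
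\begin{itemize}
\item For $s=2$, which corresponds to $g\in H^{1/2}(\Gamma)$, the $L^2$ errors of $u,y,p$ are $O(h^2)$ and the energy errors of $y,p$ are $O(h)$.
\item For $s=3/2$, which corresponds to $g\in L^2(\Gamma)$, these bounds become $O(h)$ and $O(h^{1/2})$.
\item The energy error of $u$ is $O(h^{s-1})$, provided the constraint \eqref{box} is absent.
\end{itemize}
The last restriction reflects a real difficulty. The projection onto the admissible set is Lipschitz in $L^2$ but not in $H^1$, and $\nabla(u-u_h)$ can be of order one where the exact and discrete active sets disagree. We are not aware of a sharp rate for this gradient in the literature, even without an interface.

In this paper we prove the following results for the same scheme. Nothing is assumed about the active set, whose boundary may be degenerate and may meet $\Gamma$ or $\partial\Omega$.
\begin{enumerate}
\item If $g\in H^{1/2}(\Gamma)$ and $p$ is piecewise $W^{2,q}$ with $2\le q<\infty$, then
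\[
\|\nabla(u-u_h)\|_{L^r(\Omega_1\cup\Omega_2)}\le Ch^{\min\{1,\,(2-1/q)/r\}},\qquad1\le r\le2 .
\]
For $q=\infty$ and $r=2$ the bound is $Ch|\log h|^{1/2}$ (Theorem \ref{main}).
\item For every finite $q\ge 2$, one fixed problem shows that none of these exponents can be increased, on any quasi-uniform family of meshes (Theorem \ref{sharp}). In particular, the first order $H^1$ estimate does not extend to constrained controls under $H^2$ regularity. The correct order is $3/4$.
\item If only $g\in L^2(\Gamma)$, the $L^2$ errors are $O(h^2|\log h|)$ for $u,p$ and $O(h^{3/2})$ for $y$. The $H^1$ errors are $O(h)$ for $p$ and $O(h^{3/4})$ for the constrained control (Theorem \ref{rough}).
\end{enumerate}
We use quasi-uniform meshes, whereas \cite{WYX} needs only shape regularity; see Remark \ref{scope} for $q=2$. The case $s=3/2$ of \cite{WYX} also admits geometries without $H^2$ regularity, which we do not treat.

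The main tool is a bound for the integral of $|\nabla\phi|^r$ over a set $\{|\phi|\le|e|\}$ (Lemma \ref{key}). Its proof counts zeros along lines with Rolle's theorem, an idea from the study of the map $\phi\mapsto|\phi|$ in Besov spaces \cite{BM,Sa}; see also \cite{Os}. The second tool is an error estimate for the Nitsche-XFEM in mixed norms, which needs no stabilization of small cuts. It adapts the combination of local energy estimates and duality due to Nitsche, Schatz and Wahlbin \cite{NS,SW}. Error estimates on a hypersurface, which we use for rough $g$, play a similar role in boundary control \cite{APR}.

Section 2 contains the notation, the optimality conditions and a regularity lemma. Section 3 analyzes the Nitsche-XFEM, and Section 4 proves the error estimates for the control problem. Section 5 gives the example showing sharpness, and Section 6 concludes.

\section{Notation and optimality conditions}

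Derivatives are taken separately in $\Omega_1$ and $\Omega_2$. Thus $\|\cdot\|_j$, $|\cdot|_j$ and $\|\cdot\|_{W^{2,q}}$ are piecewise Sobolev norms and seminorms, and $\|\cdot\|_{0,D}$ is the $L^2$ norm on $D$. Functions and their piecewise derivatives are taken to be zero outside their domains. We set
\[
Y:=H_0^1(\Omega)\cap H^2(\Omega_1\cup\Omega_2),\qquad\Gamma_\delta:=\{x:\operatorname{dist}(x,\Gamma)<\delta\},
\]
and $q'$ is the exponent conjugate to $q$.

The constant in $\lesssim$ is independent of the mesh size $h$, of the position of $\Gamma$ in the mesh, and of the length scales $\delta,H,R$ used below. It may depend on $\Omega,\Gamma,\alpha,\nu$, the exponents, the mesh regularity and the stabilization constant. In Theorems \ref{main}, \ref{rough} and \ref{sharp} it may also depend on the data. We always take $h$ sufficiently small.

We use the trace inequality
\begin{equation}\label{trace}
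\|v\|_{0,\Gamma}^2\lesssim\delta^{-1}\|v\|_{0,\Omega_m\cap\Gamma_\delta}^2+\delta\|\nabla v\|_{0,\Omega_m\cap\Gamma_\delta}^2,\qquad v\in H^1(\Omega_m),\ 0<\delta\le1 .
\end{equation}

Let $a(v,w)=(\alpha\nabla v,\nabla w)$. For $\zeta\in L^2(\Omega)$ define $S\zeta\in H_0^1(\Omega)$ by $a(S\zeta,v)=(\zeta,v)$ for all $v\in H_0^1(\Omega)$. We need three classical facts.
\begin{itemize}
\item[(R1)] For $\zeta\in L^2(\Omega)$ and $G\in H^{1/2}(\Gamma)$, the solution $v$ of the interface problem with source $\zeta$ and flux jump $G$ lies in $Y$, and $\|v\|_2\lesssim\|\zeta\|_0+\|G\|_{1/2,\Gamma}$. For fixed $\chi\in C_0^\infty(\Omega)$ and piecewise $H^2$ data, $\|\chi S\zeta\|_4\lesssim\|\zeta\|_2$. See \cite[Theorem 3.2.1.2]{Gr} near $\partial\Omega$ and \cite[Theorem 4.20]{Mc} near $\Gamma$.
\item[(R2)] $\|S\zeta\|_{W^{2,t}}\lesssim\|\zeta\|_{L^t}$ for $1<t\le2$. By a partition of unity this follows from the estimate for convex domains \cite{Fr} and the $L^t$ estimate at a smooth interface (\cite{ADN}, after flattening and reflection). The lower order terms are controlled by $\|S\zeta\|_0\lesssim\|\zeta\|_{L^1}$, which is dual to $S:L^2\to L^\infty$.
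\item[(R3)] $\|\nabla S\zeta\|_{L^1(E)}\lesssim|E|^{1/d}\|\zeta\|_{L^1}$ for measurable $E\subset\Omega$. This holds because the gradient of the Green function is bounded in weak $L^{d/(d-1)}$, uniformly in the pole (\cite{GW} for $d=3$, \cite{DM} for $d=2$).
\end{itemize}

Put $P(v):=\min\{u_1,\max\{u_0,v\}\}$. Problem \eqref{obj}--\eqref{box} has a unique solution, characterized by (see \cite[Lemma 2.1]{WYX})
\begin{equation}\label{opt}
a(y,v)=(f+u,v)+(g,v)_\Gamma\quad\forall v\in H_0^1(\Omega),\qquad p=S(y-y_d),\qquad u=P(-p/\nu).
\end{equation}
By (R1), $p\in Y$ always, and $y\in Y$ if $g\in H^{1/2}(\Gamma)$.

For $0<\delta\le1$ let $\mathcal Q_\delta$ be the grid of half-open cubes of side $\delta$. Define the mixed norms
\[
\|v\|_{(q,\delta)}:=\delta^{d/q-d/2}\,\big\|\big(\|v\|_{0,Q}\big)_{Q\in\mathcal Q_\delta}\big\|_{\ell^q},\qquad1\le q\le\infty .
\]
For functions supported in a fixed bounded set they have the following elementary properties.
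\begin{itemize}
\item[(N1)] $\|v\|_{(2,\delta)}=\|v\|_0$, and $\|\cdot\|_{(q,\delta)}$ and $\|\cdot\|_{(q',\delta)}$ are dual norms.
\item[(N2)] If $q,s\ge2$, then $\|v\|_0\lesssim\|v\|_{(q,\delta)}\le\|v\|_{L^q}$ and $\|v\|_{(q,\delta)}\lesssim\delta^{-d/s}\|v\|_{L^s}$. If $t\le2$, then $\|v\|_{L^t}\le\|v\|_{(t,\delta)}$.
\item[(N3)] Enlarging each $Q$ to its $C\delta$-neighborhood, or composing $v$ with a bi-Lipschitz map, increases the norm by at most a constant factor.
\end{itemize}

\begin{lemma}\label{reg}
There is $H_0\in(0,1/2)$ with the following property. Let $0<H\le H_0$, $\zeta\in L^2(\Omega)$, $z=S\zeta$ and $Z=|z|+|\nabla z|+|D^2z|$. Then
\[
\|Z\|_{(t,H)}\lesssim\|\zeta\|_{(t,H)}\quad(1<t\le2),\qquad\|Z\|_{(1,H)}\lesssim|\log H|\,\|\zeta\|_{(1,H)} .
\]
\end{lemma}

\begin{proof}
Call a piecewise $H^2$ function $v$ admissible in a ball if $[v]=[\alpha\partial_\bn v]=0$ on $\Gamma$ and $v=0$ on $\partial\Omega$ within that ball. Let $B$ have radius $R\lesssim1$ and let $v$ be admissible in $\frac32B$. Apply (R1) to $\chi v$, where $\chi$ is a cut-off function. Its flux jump is $(\alpha_1-\alpha_2)v\,\partial_\bn\chi$, which we bound by the trace theorem. This gives
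\begin{equation}\label{locreg}
\|D^2v\|_{0,B}\lesssim\|\Delta v\|_{0,\frac32B}+R^{-1}\|\nabla v\|_{0,\frac32B}+R^{-2}\|v\|_{0,\frac32B}.
\end{equation}

\emph{Step 1: a local comparison function.} Let $Q\in\mathcal Q_H$ meet $\Omega$ and have center $x_Q$. If $\operatorname{dist}(Q,\Gamma)>4H$, put $U=\Omega\cap B(x_Q,4H)$. Otherwise let $x_0\in\Gamma$ be nearest to $Q$ and put
\[
U=\{x'+s\bn(x'):x'\in\Gamma\cap B(x_0,20H),\ |s|<20H\}.
\]
In both cases $U\supset\Omega\cap B(x_Q,2H)$, and the nonempty sets $U\cap\Omega_m$ are uniformly Lipschitz after scaling by $1/H$. Set $\sigma=H^{-d}\|Z\|_{L^1(U)}$. We construct $\ell$, admissible in $B(x_Q,2H)$, with
\begin{equation}\label{ell}
\|z-\ell\|_{L^1(U)}\lesssim H^{d+2}\sigma,\qquad\|D^2\ell\|_{L^\infty(U)}\lesssim\sigma .
\end{equation}
Let $U'=U$ in the first case and $U'=U\cap\Omega_1$ in the second. Let $\ell_0$ be the affine function for which $z-\ell_0$ and its gradient have mean zero on $U'$. Then $|\nabla\ell_0|\lesssim\sigma$, and by Poincar\'e's inequality
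\begin{equation}\label{poinc}
\|z-\ell_0\|_{L^1(U')}+H\|\nabla(z-\ell_0)\|_{L^1(U')}\lesssim H^{d+2}\sigma .
\end{equation}

In the first case, take $\ell=\ell_0$ if no face of $\Omega$ meets $B(x_Q,2H)$. If a face $F$ does, then $z=0$ on $F\cap\partial U$, which contains a $(d-1)$-ball of radius comparable to $H$. The $L^1$ trace inequality and \eqref{poinc} give $|\ell_0|\lesssim H^2\sigma$ on the plane of $F$ within distance $8H$ of $x_Q$. If there is exactly one such face, take $\ell=\ell_0-\ell_0\circ\pi_F$, where $\pi_F$ is the orthogonal projection onto its plane. If there are several, they are not parallel when $H_0$ is small. Then $|\ell_0|\lesssim H^2\sigma$ on $U$, and we take $\ell=0$.

In the second case take $\ell(x'+s\bn)=\ell_0(x'+(\alpha_1/\alpha)s\bn)$. This function is admissible, equals $\ell_0$ on $U'$, and satisfies $|D^2\ell|\lesssim\sigma$. For $v=z-\ell$ we have $v_2=v_1$ and $|\nabla v_2|\lesssim|\nabla v_1|$ on $\Gamma\cap U$. The $L^1$ trace inequality on $U'$, followed by integration along normals, transfers \eqref{poinc} to $U\cap\Omega_2$, first for $\nabla v$ and then for $v$. This proves \eqref{ell}.

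\emph{Step 2: reduction to $L^t$.} Apply \eqref{locreg} to $v=z-\ell$ with $B=B(x_Q,H)$, and use the scaled interpolation inequality
\[
H^{-1}\|\nabla v\|_{0,U}+H^{-2}\|v\|_{0,U}\le\eps\|D^2v\|_{0,U}+C_\eps H^{-2-d/2}\|v\|_{L^1(U)}.
\]
Poincar\'e's inequality also gives $\|z\|_{0,U}+\|\nabla z\|_{0,U}\lesssim H\|Z\|_{0,U}+H^{d/2}\sigma$. Together with \eqref{ell}, these yield
\[
\|Z\|_{0,Q}\le C(\eps+H)\|Z\|_{0,U}+C\|\zeta\|_{0,U}+C_\eps H^{d/2}\sigma .
\]
Take the $\ell^t$ norm over $Q$, where $1\le t\le2$. By (N3), the first term on the right is absorbed when $\eps$ and $H_0$ are small. By Jensen's inequality, $\sum_QH^d\sigma^t\lesssim\|Z\|_{L^t}^t$. Hence
\begin{equation}\label{red}
\|Z\|_{(t,H)}\lesssim\|\zeta\|_{(t,H)}+\|Z\|_{L^t}.
\end{equation}
For $t>1$ the claim follows from (R2) and (N2).

\emph{Step 3: the case $t=1$.} By \eqref{red} and linearity, it suffices to prove $\|Z\|_{L^1}\lesssim|\log H|H^{d/2}\|\zeta\|_0$ for $\zeta$ supported in one cube $Q$. In that case $\|\zeta\|_{L^1}\le H^{d/2}\|\zeta\|_0$. The terms $z$ and $\nabla z$ are bounded by (R3), and the integral of $|D^2z|$ over $B(x_Q,8H)$ by (R1).

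Let $x\in\Omega$ with $R=|x-x_Q|/8\ge H$, and let $B=B(x,R)$. Then $\zeta=0$ on $4B$. Let $c$ be the mean of $z$ on $3B$ if $3B\subset\Omega$, and $c=0$ otherwise. In the latter case a fixed fraction of $4B$ lies outside $\Omega$. We use in turn \eqref{locreg} with Caccioppoli's inequality, Moser's local boundedness estimate, Poincar\'e's inequality, and (R3):
\begin{align*}
\|D^2z\|_{0,B}&\lesssim R^{-2}\|z-c\|_{0,2B}\lesssim R^{-2-d/2}\|z-c\|_{L^1(3B)}\\
&\lesssim R^{-1-d/2}\|\nabla z\|_{L^1(4B)}\lesssim R^{-d/2}\|\zeta\|_{L^1}.
\end{align*}
So each of the $O(|\log H|)$ dyadic annuli around $x_Q$ contributes at most $C\|\zeta\|_{L^1}$ to $\|D^2z\|_{L^1}$.
\end{proof}

\section{Nitsche-XFEM for state and co-state equations}

\subsection{Extended finite element space}

Let $\mathcal T_h$ be a shape-regular, quasi-uniform simplicial mesh of $\Omega$ with maximal diameter $h$. Put $T_m=T\cap\Omega_m$ and $\Gamma_T=\Gamma\cap T$. As usual, $\Gamma$ is assumed to meet the element boundaries in a set of surface measure zero. The parts $T_m$ may be arbitrarily small.

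Let $U_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, with nodal interpolation $\mathcal I$. The extended space of \cite{HH,WYX} is
\[
V_h:=\{v:\ v|_{\Omega_m}\in U_h|_{\Omega_m},\ m=1,2\}.
\]
For $v\in Y$, extend $v_m$ across $\Gamma$ by
\[
E_mv(x'+s\bn_m)=3v_m(x'-s\bn_m)-2v_m(x'-2s\bn_m)
\]
for $x'\in\Gamma$ and small $s>0$, where $\bn_m$ is the outer normal of $\Omega_m$. This extension is $H^2$. Define $I_hv\in V_h$ by $I_hv=\mathcal IE_mv$ on $\Omega_m$.

\subsection{Formulation of the method}

Let $k_m=|T_m|/|T|$, $\{v\}=k_1v_1+k_2v_2$ and $\langle v\rangle=k_2v_1+k_1v_2$. The bilinear form is $a_h=\sum_Ta_T$, where
\[
a_T(v,w)=(\alpha\nabla v,\nabla w)_{T}-(\{\alpha\partial_\bn v\},[w])_{\Gamma_T}-(\{\alpha\partial_\bn w\},[v])_{\Gamma_T}+\lambda_T([v],[w])_{\Gamma_T}
\]
and $\lambda_T=\widetilde Ch_T^{-1}\max\{\alpha_1,\alpha_2\}$ with $h_T=\operatorname{diam}T$. For a Borel set $D$ put
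\[
\tn v_D^2:=\|\nabla v\|_{0,D}^2+h\sum_{m}\|k_m\partial_\bn v_m\|_{0,\Gamma\cap D}^2+h^{-1}\|[v]\|_{0,\Gamma\cap D}^2 .
\]
Write $\tn v=\tn v_\Omega$. Up to a constant, this norm dominates the energy norm of \cite{WYX}. Define $\tn v_{(q,\delta)}$ like $\|v\|_{(q,\delta)}$, with $\tn v_Q$ in place of $\|v\|_{0,Q}$.

Let $v$ be affine on $T_1$ and on $T_2$. Since $h|\Gamma_T|\lesssim|T|$ and $k_m^2|T|\le|T_m|$, we have
\begin{equation}\label{coer}
h\sum_m\|k_m\partial_\bn v_m\|_{0,\Gamma_T}^2\lesssim\|\nabla v\|_{0,T}^2,\qquad a_T(v,v)\gtrsim\tn v_T^2 .
\end{equation}
The second bound holds for a sufficiently large $\widetilde C$, which we now fix. The Cauchy--Schwarz and H\"older inequalities give
\begin{equation}\label{cont}
|a_T(v,w)|\lesssim\tn v_T\tn w_T,\qquad|a_h(v,w)|\lesssim\tn v_{(q,\delta)}\tn w_{(q',\delta)} .
\end{equation}
Integration by parts gives
\begin{equation}\label{cons}
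a_h(v,w)=-(\alpha\Delta v,w)+([\alpha\partial_\bn v],\langle w\rangle)_\Gamma,\qquad v\in Y,\ w\in Y+V_h .
\end{equation}
Recall that $\|v\|_{0,\Gamma_T}^2\lesssim h^{-1}\|v\|_{0,T}^2+h\|\nabla v\|_{0,T}^2$ for $v\in H^1(T)$ \cite{HH,GO}. Combining this with the elementwise estimates for $\mathcal I$ and with (N3), we get, for $v\in Y$, $1\le t\le\infty$ and $h\le H\le1$,
\begin{equation}\label{interp}
h^{-1}\|v-I_hv\|_{(t,H)}+\tn{v-I_hv}_{(t,H)}\lesssim h\,\big\||v|+|\nabla v|+|D^2v|\big\|_{(t,H)} .
\end{equation}

Define $R_hv\in V_h$ and $S_h\zeta\in V_h$ by
\[
a_h(v-R_hv,w)=0,\qquad a_h(S_h\zeta,w)=(\zeta,w)\qquad\forall w\in V_h .
\]
Then $S_h$ is self-adjoint on $L^2(\Omega)$, and $S_h=R_hS$ by \eqref{cons}. As in \cite{HH}, C\'ea's lemma, duality and the broken Poincar\'e inequality give
\begin{equation}\label{std}
\|v-R_hv\|_0+h\tn{v-R_hv}\lesssim h^2\|v\|_2\quad(v\in Y),\qquad\|S_h\zeta\|_0+\tn{S_h\zeta}\lesssim\|\zeta\|_0 .
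\end{equation}

\subsection{Error estimates in mixed norms and on the interface}

\begin{lemma}\label{local}
Let $v\in Y$, $\eta=v-I_hv$ and $\theta=I_hv-R_hv$. Let $H\ge2h$, and let $D'$ be the $2H$-neighborhood of a Borel set $D$. Then, for $0<\eps<1$,
\[
\tn\theta_D\le\eps\tn\theta_{D'}+C\eps^{-1}\big(\tn\eta_{D'}+\mathcal R\big),\qquad\mathcal R:=H^{-1}\big(\|\theta\|_{0,D'}+h\tn\theta_{D'}\big).
\]
\end{lemma}

\begin{proof}
Let $\omega=(1-\operatorname{dist}(\cdot,D)/H)^+$, and let $\omega_T$ be its value at the barycenter of $T$. Then $\omega_T\ge1/2$ if $T$ meets $D$, and all elements meeting the support of $\omega$ lie in $D'$. Regard $\theta_m$ as a piecewise linear function on all elements that meet $\Omega_m$, and define $v_h\in V_h$ by $v_h=\mathcal I(\omega\theta_m)$ on $\Omega_m$. We claim that
\begin{equation}\label{super}
\sum_T\tn{v_h-\omega_T\theta}_T^2\lesssim\mathcal R^2 .
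\end{equation}

For every $x\in T_m$ we have $\|\theta_m\|_{L^\infty(T)}\le|\theta(x)|+h|\nabla\theta(x)|$, however small $T_m$ is. Also $|\omega-\omega_T|\le h/H$ on $T$. Therefore both $F=v_h-\omega_T\theta$ and $F=v_h-\omega\theta$ satisfy
\[
h^{-1}|F|+|\nabla F|\lesssim H^{-1}(|\theta|+h|\nabla\theta|)\quad\text{a.e. in }T_m .
\]
This bounds the gradient terms in \eqref{super}, and \eqref{coer} then bounds the flux terms. For the jumps write
\[
[v_h-\omega_T\theta]=[v_h-\omega\theta]+(\omega-\omega_T)[\theta].
\]
The last term contributes at most $(h/H)^2\tn\theta_{D'}^2$. The function $v_h-\omega\theta$ belongs to $H^1(\Omega_m)$ and vanishes outside $D'$. So \eqref{trace} with $\delta=h$ bounds its contribution by $C\mathcal R^2$, which proves \eqref{super}.

Since $a_h(\eta+\theta,v_h)=0$, estimates \eqref{coer}, \eqref{cont} and \eqref{super} give
\begin{align*}
\tn\theta_D^2\lesssim\sum_T\omega_Ta_T(\theta,\theta)&=-a_h(\eta,v_h)-\sum_Ta_T(\theta,v_h-\omega_T\theta)\\
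&\lesssim\tn\eta_{D'}\big(\tn\theta_{D'}+\mathcal R\big)+\tn\theta_{D'}\mathcal R .
\end{align*}
Young's inequality completes the proof.
\end{proof}

Set $\Lambda_q=1$ for $q<\infty$ and $\Lambda_\infty=|\log h|$.

\begin{lemma}\label{ritz}
Let $2\le q\le\infty$. There is $K\ge2$, independent of $h$, such that with $H=K\Lambda_qh$,
\[
\|v-R_hv\|_{(q,H)}+H\tn{v-R_hv}_{(q,H)}\lesssim\Lambda_qh^2\|v\|_{W^{2,q}}
\]
for all $v\in Y\cap W^{2,q}(\Omega_1\cup\Omega_2)$.
\end{lemma}

\begin{proof}
Write $e=v-R_hv=\eta+\theta$ as above. The constants below are independent of $K$ as long as $H\le H_0$. For $\zeta\in L^2(\Omega)$, \eqref{cons} gives $(e,\zeta)=a_h(e,S\zeta-I_hS\zeta)$. By \eqref{cont}, \eqref{interp}, Lemma \ref{reg} with $t=q'$, and (N1),
\begin{equation}\label{dual}
\|e\|_{(q,H)}\le C\Lambda_qh\tn e_{(q,H)} .
\end{equation}
Apply Lemma \ref{local} with $D=Q\in\mathcal Q_H$ and take the $\ell^q$ norm. By (N3), the first term on the right is absorbed for a small fixed $\eps$. Bounding $\theta=e-\eta$ by \eqref{dual}, we obtain
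\[
\tn\theta_{(q,H)}\le C\big(\tn\eta_{(q,H)}+h^{-1}\|\eta\|_{(q,H)}\big)+CK^{-1}\tn\theta_{(q,H)} .
\]
Fix $K\ge\max\{2,2C\}$, and take $h$ so small that $H\le H_0$. Then \eqref{interp} and (N2) give $\tn e_{(q,H)}\lesssim h\|v\|_{W^{2,q}}$. The remaining bound follows from \eqref{dual}.
\end{proof}

\begin{lemma}\label{gam}
For $\zeta\in L^2(\Omega)$, $z=S^2\zeta$ and $m=1,2$,
\[
\|(z-R_hz)_m\|_{0,\Gamma}\lesssim h^2|\log h|\,\|\zeta\|_0 .
\]
\end{lemma}

\begin{proof}
Let $\|\zeta\|_0=1$. Fix a small $\rho>0$ and $\chi\in C_0^\infty(\Omega)$ with $\chi=1$ on $\Gamma_{3\rho}$. We treat $\chi z$ and $(1-\chi)z$ separately.

For $v=\chi z$, (R1) gives $\|v\|_{W^{2,\infty}}\lesssim\|v\|_4\lesssim1$. Let $e=v-R_hv$ and take $H$ from Lemma \ref{ritz} with $q=\infty$. The cubes of $\mathcal Q_H$ that meet $\Gamma_H$ have total volume $O(H)$. Hence \eqref{trace} yields
\[
\|e_m\|_{0,\Gamma}\lesssim\|e\|_{(\infty,H)}+H\|\nabla e\|_{(\infty,H)}\lesssim h^2|\log h| .
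\]

For $v=(1-\chi)z$ we have $\eta=0$ and $\theta=v-R_hv$ on $\Gamma_{2\rho}$. By \eqref{std},
\[
\|\theta\|_{0,\Gamma_{2\rho}}+h\tn\theta_{\Gamma_{2\rho}}\lesssim h^2 .
\]
Put $n=\lceil\log_2(1/h)\rceil$, $H=\rho/(2n)$ and $D_j=\Gamma_{\rho+2jH}$. Lemma \ref{local} gives
\[
\tn\theta_{D_j}\le\tfrac12\tn\theta_{D_{j+1}}+Cnh^2,\qquad0\le j<n .
\]
Thus $\tn\theta_{\Gamma_\rho}\lesssim2^{-n}h+nh^2\lesssim h^2|\log h|$. Now apply \eqref{trace} with $\delta=\rho$.
\end{proof}

\section{Discretization of the optimal control problem}

\subsection{Discrete optimality conditions}

Put $F_u(v)=(f+u,v)+(g,\langle v\rangle)_\Gamma$. The scheme of \cite{WYX} minimizes $J(y_h,u)$ over $y_h\in V_h$ and all $u$ satisfying \eqref{box}, subject to $a_h(y_h,v)=F_u(v)$ for all $v\in V_h$. Its unique solution is characterized by
\begin{equation}\label{dopt}
a_h(y_h,v)=F_{u_h}(v)\quad\forall v\in V_h,\qquad p_h=S_h(y_h-y_d),\qquad u_h=P(-p_h/\nu).
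\end{equation}
Since $R_hp=S_h(y-y_d)$, we have
\begin{equation}\label{split}
p-p_h=(p-R_hp)+S_h(y-y_h).
\end{equation}
Let $y^h\in V_h$ be the discrete state that belongs to the exact control $u$. The next lemma is the standard estimate for variational discretization \cite{Hi}.

\begin{lemma}\label{abs}
We have
\begin{align*}
\|u-u_h\|_0+\|p-p_h\|_0&\lesssim\|p-R_hp\|_0+\|S_h(y-y^h)\|_0,\\
\|y-y_h\|_0&\lesssim\|y-y^h\|_0+\|u-u_h\|_0 .
\end{align*}
\end{lemma}

\begin{proof}
The identity $y^h-y_h=S_h(u-u_h)$ gives the second bound. With \eqref{split} it also gives $p-p_h=\xi+S_h^2(u-u_h)$, where $\xi=p-R_hp+S_h(y-y^h)$. Adding the variational inequalities for the projections in \eqref{opt} and \eqref{dopt}, we get
\[
\nu\|u-u_h\|_0^2\le(p-p_h,u_h-u)=(\xi,u_h-u)-\|S_h(u-u_h)\|_0^2 .
\]
Hence $\nu\|u-u_h\|_0\le\|\xi\|_0$, and the first bound follows.
\end{proof}

\subsection{An inequality for the mismatch of the active sets}

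Set
\[
w=-p/\nu,\qquad e=(p-p_h)/\nu,\qquad\phi^0=u_0-w,\qquad\phi^1=w-u_1 .
\]
Then $u=w+(\phi^0)^+-(\phi^1)^+$ and $u_h=w+e+(\phi^0-e)^+-(\phi^1+e)^+$. If exactly one of $\phi$ and $\phi\pm e$ is positive, then $|\phi|\le|e|$. The chain rule therefore gives
\begin{equation}\label{point}
|\nabla(u-u_h)|\le3|\nabla e|+\sum_{j=0,1}\mathbf 1_{\{|\phi^j|\le|e|\}}|\nabla\phi^j|\quad\text{a.e. in }\Omega .
\end{equation}
The sets in \eqref{point} need not have small measure. The following lemma bounds the weighted integrals directly.

\begin{lemma}\label{key}
Let $D\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz open set, $\phi\in H^2(D)$ and $e\in H^1(D)$. Let $2\le q\le\infty$, $2-1/q\le r\le2$ and $0<\delta\le1$. Put $A=\|\phi\|_{H^2(D)}$ and $\mathcal E=\|e\|_{(q,\delta)}+\delta\|\nabla e\|_{(q,\delta)}$. Then
\[
\int_{D\cap\{|\phi|\le|e|\}}|\nabla\phi|^r\,dx\lesssim(\mathcal E/\delta)^r+(A\mathcal E)^{r/2}+\delta^{-1/q}A^{r-1}\mathcal E,
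\]
with a constant depending only on $D$, $q$ and $r$.
\end{lemma}

\begin{proof}
Extend $\phi$ to $H^2(\mathbb R^d)$, and extend $e$ by reflection in Lipschitz charts, both with support in a fixed ball. This increases $A$ and, by (N3), $\mathcal E$ by at most constant factors. We work on $\mathbb R^d$.

For $Q\in\mathcal Q_\delta$ let $Q^*$ be the concentric cube of side $11\delta$. Let $\ell$ be the affine function for which $\phi-\ell$ and its gradient have mean zero on $Q^*$. Put
\[
s_Q=\max_i|\partial_i\ell|,\qquad b_Q=\delta^{-d/2}\|D^2\phi\|_{0,Q^*},\qquad\eps_Q=\delta^{-d/2}\big(\|e\|_{0,Q}+\delta\|\nabla e\|_{0,Q}\big).
\]
Since $d\le3$, the Sobolev and Poincar\'e inequalities give
\begin{equation}\label{aff}
\|\phi-\ell\|_{L^\infty(Q^*)}\lesssim\delta^2b_Q .
\end{equation}
For almost every line $L$ through $Q$ parallel to the $i$th axis, define
\[
\eps_L=\sup_{L\cap Q}|e|,\qquad b_L=\delta^{-1}\Big(\sup_{L\cap Q^*}|\partial_i(\phi-\ell)|+\int_{L\cap Q^*}|\partial_i^2\phi|\Big).
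\]
These lines form a set of measure $\delta^{d-1}$. The one-dimensional Sobolev inequality and Poincar\'e's inequality on $Q^*$ give
\begin{equation}\label{means}
\delta^{1-d}\int\eps_L^2\,dL\lesssim\eps_Q^2,\qquad\delta^{1-d}\int b_L^2\,dL\lesssim b_Q^2 .
\end{equation}

\emph{Step 1: one line.} Let $N_L=L\cap Q\cap\{|\phi|\le\eps_L\}$. We claim that
\begin{equation}\label{line}
\int_{N_L}|\partial_i\phi|^r\lesssim\delta(\eps_Lb_L)^{r/2}+\eps_Ls_Q^{r-1}.
\end{equation}
If $|\partial_i\ell|>2\delta b_L$, then $\partial_i\phi/\partial_i\ell\in[1/2,3/2]$ on $L\cap Q$. So $N_L$ has length at most $4\eps_L/|\partial_i\ell|$, and the integral is bounded by the second term.

Otherwise $|\partial_i\phi|\le3\delta b_L$ on $L\cap Q$. Let $\psi=\max\{-\eps_L,\min\{\phi,\eps_L\}\}$. Integration by parts gives
\[
\int_{N_L}|\partial_i\phi|^2=\int_{L\cap Q}\partial_i\phi\,\partial_i\psi\le\eps_L\Big(2\sup_{L\cap Q}|\partial_i\phi|+\int_{L\cap Q}|\partial_i^2\phi|\Big)\le7\delta\eps_Lb_L .
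\]
H\"older's inequality now gives the first term in \eqref{line}.

\emph{Step 2: three kinds of cubes.} Let $M$ be a large constant depending only on $d$. By \eqref{aff}, \eqref{means} and Chebyshev's inequality, we can choose $M$ so that $s_Q>M\delta b_Q$ implies
\begin{equation}\label{steep}
\begin{gathered}
|\phi-\ell|\le\tfrac12\delta s_Q\ \text{ on }Q^*,\\
\delta b_L\le\tfrac12s_Q\ \text{ for at least half of the lines in each direction}.
\end{gathered}
\end{equation}

(a) If $s_Q\le M\delta b_Q$, then
\[
\eps_Ls_Q^{r-1}\lesssim\delta(\eps_L/\delta)^{2-r}(\eps_Lb_Q)^{r-1}\le\delta\big((\eps_L/\delta)^r+(\eps_Lb_Q)^{r/2}\big).
\]

(b) If $s_Q>M\delta b_Q$ and $\inf_Q|\ell|>\delta s_Q$, then $|\phi|\ge\delta s_Q/2$ on $Q$. Either $N_L$ is empty, or $s_Q\le2\eps_L/\delta$ and so $\eps_Ls_Q^{r-1}\lesssim\delta(\eps_L/\delta)^r$.

(c) Let $\mathcal C$ be the set of the remaining cubes.

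Integrate over the lines, use \eqref{means} and $r\le2$, and sum over $i$ and $Q$. This gives
\begin{equation}\label{sum}
\int_{\{|\phi|\le|e|\}}|\nabla\phi|^r\lesssim\sum_Q\delta^d\big((\eps_Q/\delta)^r+(\eps_Qb_Q)^{r/2}\big)+\sum_{Q\in\mathcal C}\delta^{d-1}\eps_Qs_Q^{r-1}.
\end{equation}
The relevant cubes have bounded total volume, $\sum\delta^d\eps_Q^2\lesssim\mathcal E^2$, and $\sum\delta^db_Q^2\lesssim A^2$. So the first sum is $\lesssim(\mathcal E/\delta)^r+(A\mathcal E)^{r/2}$.

\emph{Step 3: the cubes in $\mathcal C$.} We show that
\begin{equation}\label{pack}
\sum_{Q\in\mathcal C}\delta^{d-1}s_Q^\mu\lesssim A^\mu,\qquad1\le\mu\le2 .
\end{equation}
For $Q\in\mathcal C$ choose $i$ with $|\partial_i\ell|=s_Q$, and let $\mathbf e_i$ be the $i$th unit vector. On $Q$ we have $|\ell|\le(1+d)\delta s_Q\le4\delta s_Q$. Hence, for $x\in Q$, the two values $\ell(x\pm5\delta\mathbf e_i)$ have opposite signs and modulus at least $\delta s_Q$. By \eqref{steep}, at least half of the lines through $Q$ in direction $i$ contain a zero of $\phi$ in $Q^*$ at which $|\partial_i\phi|\ge s_Q/2$.

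On almost every line, $\phi$ is a compactly supported $H^2$ function of one variable. Let $t_1<\dots<t_n$ be any of its zeros. By Rolle's theorem $\phi'$ vanishes in each $(t_j,t_{j+1})$, and it also vanishes somewhere to the right of $t_n$. Therefore
\[
\sum_j|\phi'(t_j)|^\mu\le\mu\int_{\mathbb R}|\phi'|^{\mu-1}|\phi''| .
\]
Each zero belongs to boundedly many $Q^*$. Integrating over all lines and summing over $i$, we find
\[
\sum_{Q\in\mathcal C}\delta^{d-1}s_Q^\mu\lesssim\int|\nabla\phi|^{\mu-1}|D^2\phi|\,dx\lesssim A^\mu,
\]
which is \eqref{pack}.

The hypotheses on $q$ and $r$ give $\mu:=(r-1)q'\in[1,2]$. By H\"older's inequality and \eqref{pack}, the last sum in \eqref{sum} is
\[
\lesssim\delta^{-1/q}\mathcal E\Big(\sum_{Q\in\mathcal C}\delta^{d-1}s_Q^\mu\Big)^{1/q'}\lesssim\delta^{-1/q}\mathcal EA^{r-1}.\qedhere
\]
\end{proof}

\subsection{Error estimates}

In this subsection $(y,p,u)$ and $(y_h,p_h,u_h)$ are the solutions of \eqref{opt} and \eqref{dopt}.

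\begin{theorem}\label{main}
Let $g\in H^{1/2}(\Gamma)$ and $p\in W^{2,q}(\Omega_1\cup\Omega_2)$ with $2\le q<\infty$. Then
\begin{equation}\label{rate}
\|\nabla(u-u_h)\|_{L^r}\lesssim h^{\min\{1,\,(2-1/q)/r\}},\qquad1\le r\le2 .
\end{equation}
In particular, since $q=2$ is always allowed,
\begin{equation}\label{rate2}
|u-u_h|_1\lesssim h^{3/4},\qquad\|\nabla(u-u_h)\|_{L^{3/2}}\lesssim h .
\end{equation}
If $p\in W^{2,\infty}(\Omega_1\cup\Omega_2)$, then $|u-u_h|_1\lesssim h|\log h|^{1/2}$.
\end{theorem}

\begin{proof}
Let $2\le q\le\infty$ and take $H=K\Lambda_qh$ from Lemma \ref{ritz}. Abbreviate
\[
\mathcal E(v)=\|v\|_{(q,H)}+H\|\nabla v\|_{(q,H)} .
\]
For $\xi\in L^2(\Omega)$, properties (N2), (R1) and \eqref{std}, with Sobolev's embedding, give
\begin{align*}
\mathcal E(S\xi)&\lesssim\|S\xi\|_{L^\infty}+H^{1-d/4}\|\nabla S\xi\|_{L^4}\lesssim\|\xi\|_0,\\
\mathcal E(S\xi-S_h\xi)&\lesssim H^{-d/2}(h^2+Hh)\|\xi\|_0\lesssim\|\xi\|_0 .
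\end{align*}
Thus $\mathcal E(S_h\xi)\lesssim\|\xi\|_0$.

Since $y\in Y$, \eqref{cons} gives $y^h=R_hy$. Lemma \ref{abs} and \eqref{std} then give $\|y-y_h\|_0\lesssim h^2$, as in \cite{WYX}. By \eqref{split} and Lemma \ref{ritz}, the function $e=(p-p_h)/\nu$ satisfies
\[
\mathcal E(e)\lesssim\Lambda_qh^2,\qquad\|\nabla e\|_0\lesssim\mathcal E(e)/H\lesssim h .
\]
Apply Lemma \ref{key} with $\delta=H$ to $\phi^0$ and $\phi^1$ on each $\Omega_m$. By \eqref{point}, for $2-1/q\le r\le2$,
\[
\|\nabla(u-u_h)\|_{L^r}^r\lesssim h^r+(\Lambda_qh^2)^{r/2}+H^{-1/q}\Lambda_qh^2 .
\]
For $q<\infty$ the right side is $O(h^{2-1/q})$. This proves \eqref{rate} for $r\ge2-1/q$, and H\"older's inequality covers smaller $r$. For $q=\infty$ and $r=2$ the right side is $O(h^2|\log h|)$.
\end{proof}

\begin{theorem}\label{rough}
Assume only that $g\in L^2(\Gamma)$. Then
\begin{gather*}
\|u-u_h\|_0+\|p-p_h\|_0\lesssim h^2|\log h|,\qquad\|y-y_h\|_0\lesssim h^{3/2},\\
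\tn{p-p_h}\lesssim h,\qquad|u-u_h|_1\lesssim h^{3/4}.
\end{gather*}
\end{theorem}

\begin{proof}
For $\xi\in L^2(\Omega)$ we have $(y,\xi)=F_u(S\xi)$ and $(y^h,\xi)=F_u(S_h\xi)$. With $z=S\xi$, this gives
\begin{equation}\label{rep}
|(y-y^h,\xi)|=|F_u(z-R_hz)|\lesssim\|z-R_hz\|_0+\sum_m\|(z-R_hz)_m\|_{0,\Gamma}.
\end{equation}
By \eqref{std} and \eqref{trace} with $\delta=h$, it follows that $\|y-y^h\|_0\lesssim h^{3/2}$. Taking $\xi=S\zeta$ in \eqref{rep} and using Lemma \ref{gam}, we get $\|S(y-y^h)\|_0\lesssim h^2|\log h|$. By \eqref{std}, the same bound holds for $S_h(y-y^h)$. Lemma \ref{abs} now gives the three $L^2$ estimates.

By \eqref{split}, $e=e'+e''$ with $\nu e'=p-R_hp$ and $\nu e''=S_h(y-y_h)$. From \eqref{std},
\[
\|e'\|_0+h\tn{e'}\lesssim h^2,\qquad\|e''\|_0+\tn{e''}\lesssim h^{3/2}.
\]
Hence $\tn{p-p_h}\lesssim h$. Finally,
\[
\{|\phi^j|\le|e|\}\subset\{|\phi^j|\le2|e'|\}\cup\{|\phi^j|\le2|e''|\}.
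\]
Apply Lemma \ref{key} with $q=r=2$, taking $\delta=h$ for $2e'$ and $\delta=1$ for $2e''$. Both integrals are $O(h^{3/2})$, so \eqref{point} gives the last estimate.
\end{proof}

\begin{remark}\label{scope}
By (N1), \eqref{point} and Lemma \ref{key} with $\delta=h$, the estimates \eqref{rate2} follow from $\|p-p_h\|_0+h|p-p_h|_1\lesssim h^2$ alone. They therefore hold under the hypotheses of \cite[Theorem 4.2]{WYX} for $s=2$, on shape-regular meshes, provided the subdomains are Lipschitz and the bounds are piecewise $H^2$.
\end{remark}

\begin{remark}
If $u_0$ and $u_1$ do not jump across $\Gamma$, then $|[u-u_h]|\le|[p-p_h]|/\nu$. The jump part of the energy norm of $u-u_h$ is then $O(h)$. We do not estimate the part involving normal derivatives on $\Gamma$, since a constrained control is in general not piecewise $H^2$.
\end{remark}

\section{Sharpness of the convergence orders}

\begin{example}\label{ex}
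\emph{An oscillating boundary of the active set.}
Fix $2\le q<\infty$. Choose coordinates and $\rho>0$ with $[-2\rho,2\rho]^d\subset\Omega_1$. We use the following ingredients:
\begin{itemize}
\item a nonnegative $\chi\in C_0^\infty((-2\rho,2\rho)^d)$ with $\chi=1$ on $[-\rho,\rho]^d$;
\item a function $\vartheta\in C_0^\infty(-2,2)$ with $\vartheta=1$ on $[-1,1]$;
\item a smooth $1$-periodic function $\beta$ with $\beta=0$ on $[-\frac18,\frac18]$ and $\beta=1$ on $[\frac38,\frac58]$;
\item for $n\ge n_0$, with $n_0>1/\rho$ large, intervals $J_n\subset(\frac1{n+1},\frac1n)$ with endpoints in $2^{-n}\mathbb Z$ and length $|J_n|\ge\frac14n^{-2}$.
\end{itemize}
Put $\gamma_n=2^{-n(2-1/q)}$ and
\[
w(x)=\chi(x)\Big(x_d-\sum_{n\ge n_0}\gamma_n\mathbf 1_{J_n}(x_1)\,\beta(2^nx_1)\,\vartheta(2^nx_d)\Big).
\]
The terms of the series are smooth and have disjoint supports. The derivatives of order at most two of the $n$th term are $O(2^{n/q})$, and its support within that of $\chi$ has measure $O(n^{-2}2^{-n})$. Since $\sum n^{-2}<\infty$, we have $w\in W^{2,q}(\Omega)$.

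Choose the data
\[
u_0=0,\quad u_1=1+\|w\|_{L^\infty},\quad f=-w^+,\quad g=0,\quad y_d=-\nu\alpha_1\Delta w\in L^q(\Omega).
\]
Then $(y,p,u)=(0,-\nu w,w^+)$ solves \eqref{opt}, and the hypotheses of Theorem \ref{main} hold. The data do not depend on the mesh.
\end{example}

\begin{theorem}\label{sharp}
For the problem in Example \ref{ex}, on every shape-regular quasi-uniform family of meshes and for all sufficiently small $h$,
\[
\|\nabla(u-u_h)\|_{L^r}\gtrsim h+h^{(2-1/q)/r}|\log h|^{-2/r},\qquad1\le r\le2 .
\]
Hence the exponent in \eqref{rate} cannot be increased for any $q\in[2,\infty)$ and $r\in[1,2]$.
\end{theorem}

\begin{proof}
For small $h$, the function $w_h=-p_h/\nu$ is affine on each element meeting the support of $\chi$. There $\partial_du_h=\mathbf 1_{\{0<w_h<u_1\}}\partial_dw_h$ almost everywhere. Consider a segment parallel to the first axis, of length $l\ge h$. By quasi-uniformity it meets $O(l/h)$ elements. On almost every such segment in $[-\rho,\rho]^d$, the function $\partial_du_h$ is therefore piecewise constant with at most $C_*l/h$ jumps.

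Choose $n$ with $2C_*/h\le2^n<4C_*/h$. For small $h$ we have $n\ge n_0$ and $|J_n|\ge h$. On the slab
\[
G_n=\{x\in[-\rho,\rho]^d:\ x_1\in J_n,\ 0<x_d<\gamma_n\}
\]
we have $w=x_d-\gamma_n\beta(2^nx_1)$. Each segment across $G_n$ in the $x_1$ direction consists of $2^n|J_n|$ periods. In each period, $\partial_du=1$ on one quarter and $\partial_du=0$ on another quarter.

At least half of the periods contain no jump of $\partial_du_h$. In each of these, $|\partial_d(u-u_h)|\ge1/2$ on at least a quarter of the period. Consequently
\[
\|\nabla(u-u_h)\|_{L^r}^r\ge2^{-r-3}|G_n|\gtrsim n^{-2}\gamma_n\gtrsim h^{2-1/q}|\log h|^{-2}.
\]

It remains to prove the lower bound $h$. For $x_1<0$ we have $w=\chi x_d$. Along a line in the $x_d$ direction with $x_1=-\rho/2$, this function rises from zero with slope one and later returns to zero. So there is a fixed ball on which $u=w>0$ is smooth and $|\partial_d^2u|\ge c>0$. On each element in that ball, $\partial_du_h$ takes at most two values. Hence $|\partial_d(u-u_h)|\gtrsim h$ on at least half of the element, and summation gives the claim.
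\end{proof}

\begin{remark}
The proof uses only that $u_h$ is the pointwise projection of a piecewise linear function near the support of $\chi$. The lower bound thus also holds for variational discretization with fitted or immersed linear elements, and for the post-processed control of \cite{MR}.
\end{remark}

\section{Conclusion}

For convex polytopes with a smooth interior interface, quasi-uniform meshes and piecewise $H^2$ bounds, we have determined the order at which the Nitsche-XFEM approximates the gradient of a box-constrained control. If $g\in H^{1/2}(\Gamma)$ and the co-state is piecewise $W^{2,q}$ with $2\le q<\infty$, the sharp order in $H^1$ is $1-1/(2q)$, with no assumption on the active set. If $g$ is only square integrable, the control and co-state still converge in $L^2$ with second order, up to one logarithm. We have not determined whether the logarithms in Theorems \ref{main} and \ref{rough} are necessary.

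\end{document}
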